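# The Lightest Touch for Heavily Constrained SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic methods for convex problems with a very large number $m$ of constraints, such as the LightTouch algorithm of Cotter, Gupta and Pfeifer, evaluate many constraints but differentiate few. We show that, for linear or smooth constraints, such a method needs $\tilde\Theta(m/\sqrt\epsilon)$ evaluations to reach accuracy $\epsilon$. The best previous upper bound was $\tilde O(m/\epsilon^{2/3})$, and the best lower bounds were $\Omega(m)$ for linear constraints and $\tilde\Omega(m/\epsilon^{1/3})$ for smooth ones. Our lower bound uses only linear constraints, covers adaptive randomized algorithms, and grants a free final projection. A single-loop variant of LightTouch attains it. We also obtain tight rates for strongly convex objectives, and for the number of matrix–vector products in maximum-margin classification when few examples are read.

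## 1 Introduction

Prior knowledge about a model, such as monotonicity or submodularity, is often expressed as a long list of linear inequalities. Projecting onto all $m$ of them after each SGD step may cost far more than the step itself.

Building on Mahdavi et al. (2012), Cotter et al. (2016) penalize the constraints, learn a distribution from which to sample them, and project once at the end. Their algorithm, LightTouch, makes $\tilde O(1/\epsilon^2+m/\epsilon^{3/2})$ constraint checks, where a check is an evaluation or a differentiation of one constraint. It uses the two kinds very unequally. Only $\tilde O(1/\epsilon^2)$ checks are differentiations, so the whole polynomial dependence on $m$ is paid in scalar values. We ask how far this dependence can be reduced.

For arbitrary Lipschitz constraints, the answer follows from work on minimizing a maximum of convex functions: about $m/\epsilon^{2/3}$ checks are necessary and sufficient (Carmon et al., 2021; Asi et al., 2021). For smooth constraints, Carmon et al. (2024) reach $m/\epsilon^{1/3}$, but they repeatedly differentiate every constraint. The lower bounds in this literature use constraints that are flat until the algorithm finds the right place to query them. Linear constraints cannot behave this way. For them, the only lower bound we know on the number of evaluations is $\Omega(m)$ (Gladin et al., 2026).

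The correct exponent turns out to be $1/2$. In Section 3 we prove that an algorithm which differentiates at most a $c\sqrt\epsilon$ fraction of its $m$ linear constraints must make $\Omega(m/\sqrt\epsilon)$ evaluations. In Section 4 we give an algorithm, SketchTouch, which handles smooth constraints with $O(1/\epsilon^2)$ stochastic gradients and differentiations, and $\tilde O(1/\epsilon^2+m/\sqrt\epsilon)$ evaluations. For strongly convex objectives, the optimal $m$-dependent term is $m/\epsilon^{1/4}$. Section 5 compares these bounds with earlier ones, and Section 6 discusses their scope.

## 2 Counting Constraint Checks

We study the problem

$$\min_{w\in\mathcal W} f(w)\qquad\text{s.t. } g_i(w)\le0\quad\forall i\in\{1,\dots,m\},$$

where $\mathcal W\subset\mathbb R^d$ is compact and convex, and $f:\mathcal W\to\mathbb R$ and $g_i:\mathbb R^d\to\mathbb R$ are convex. Vector norms are Euclidean. The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants.

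**Table 1: Key notation.**

| Symbol | Description |
|---|---|
| $D$ | Diameter of $\mathcal W$ |
| $g$ | $\max_i g_i$ |
| $\Pi_w,\ \Pi_g$ | Projections onto $\mathcal W$ and onto the feasible set |
| $f^*$ | Constrained optimal value |
| $L_f,\ L_g$ | Lipschitz constant of $f$; bound on $\lVert\nabla g_i\rVert$ over $\mathcal W$ |
| $H$ | Lipschitz constant of each $\nabla g_i$ (zero for affine constraints) |
| $G_f$ | Bound on the norms of stochastic subgradients of $f$ |
| $h$ | Penalized objective $f+\gamma\max\{0,g\}$ |

### 2.1 The Penalized Objective

Call the constraints *$\rho$-regular* if $g(w^\circ)\le-\rho D$ for some $w^\circ\in\mathcal W$. By Lemma 2 of Cotter et al. (2016), this implies their condition on boundary gradients. The following is a form of their Lemma 1.

**Lemma 1.** *If the constraints are $\rho$-regular and $\gamma\ge L_f/\rho$, then $f(\Pi_g(w))\le h(w)$ for all $w\in\mathcal W$. In particular, $\min_{\mathcal W}h=f^*$.*

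*Proof.* If $g(w)>0$, moving a fraction $g(w)/(g(w)+\rho D)$ of the way to $w^\circ$ gives a feasible point. Hence $\|w-\Pi_g(w)\|\le g(w)/\rho$, and Lipschitz continuity finishes the proof. ∎

### 2.2 Evaluations and Differentiations

An algorithm may adaptively make three kinds of query:

- An *evaluation* returns $g_i(w)$ for a chosen $i$ and $w\in\mathbb R^d$.
- A *differentiation* returns $\nabla g_i(w)$.
- An *objective query* returns a stochastic subgradient of $f$ at a chosen $w\in\mathcal W$. In the lower bounds it returns the exact value and the whole subdifferential.

A *sweep* evaluates all $m$ constraints at a common point. The algorithm outputs some $\hat w\in\mathcal W$, after which $\Pi_g(\hat w)$ is computed for free. Computation and memory are unrestricted.

The two kinds of check must be counted separately, since affine constraints are completely known after $m$ checks of each kind. Doing so retrieves $m(d+1)$ numbers, however, whereas an evaluation retrieves one.

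## 3 How Light a Touch?

We first explain the obstacle to proving lower bounds for linear constraints. We then treat convex objectives, strongly convex objectives and the maximum-margin problem.

### 3.1 Wanted: A Linear Constraint That Can Hide

Carmon et al. (2021), following Woodworth and Srebro (2016) and others, force many passes by hiding a randomly rotated chain among the constraints. Each link ties $\langle v_j,x\rangle$ to $\langle v_{j-1},x\rangle$, and locating the next link takes $\Omega(m)$ checks.

With linear links this fails. Consecutive normals have constant correlation, so $O(\log m)$ sweeps at random points reveal the entire chain. More generally, $K$ random sweeps estimate all correlations to within about $1/\sqrt K$. A chain that survives $K$ sweeps should therefore use correlations no larger than that. Weak correlations are similarly hard to find under communication limits (Dagan and Shamir, 2018; Hadar et al., 2019).

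### 3.2 Faint Keys: Convex Objectives

We take the constraint normals to be independent Gaussian vectors, so the constraints alone contain no chain. The objective supplies it. It first reveals a *key*: a vector with correlation $\beta=1/\sqrt K$ to the normal of one randomly chosen constraint. Only after learning that normal can the algorithm reach the piece of the objective that reveals the next key.

Each stored evaluation carries about $\beta^2$ nats of evidence on whether its constraint matches a future key. Thus $cK$ evaluations per constraint are of little help, and every key requires a new search. A chain of $K$ links in the unit ball carries a signal of size $K^{-1/2}$ and can lose a $1/K$ fraction of it per link. After attenuation by $\beta$, the relevant accuracy is $K^{-2}$. The next theorem makes this outline precise.

**Theorem 1.** *Let $0<\rho\le1/4$ and $0<\epsilon\le c\rho^3$, and put $\kappa=1/\sqrt{\rho\epsilon}$. Suppose that*

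$$m\ge\kappa,\qquad Q\ge1,\qquad d\ge C\kappa^4\big(\kappa^2+\ln(mQ)\big).\tag{1}$$

*Consider any randomized algorithm making at most*

$$cm\kappa\text{ evaluations},\qquad cm/\kappa\text{ differentiations},\qquad Q\text{ objective queries}.\tag{2}$$

*There is a problem on the unit ball of $\mathbb R^d$, with a $1$-Lipschitz convex objective and $m$ affine, $1$-Lipschitz, $\rho$-regular constraints, on which*

$$f(\Pi_g(\hat w))-f^*>\epsilon$$

*with probability at least $1/2$.*

*Proof.* In Appendix B.

Taking $\gamma=1/\rho$, the bound reads $\Omega(m\sqrt{\gamma/\epsilon})$. The dimension need only grow logarithmically with $m$, so the theorem covers $m\gg d$.

The limit on differentiations can be replaced by a price. If one differentiation costs at least $\kappa^2$ evaluations, then every successful algorithm has total cost $\Omega(m\kappa)$. This includes the natural price of $d$, and the setting in which only values are available.

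### 3.3 Strong Convexity

As in the analysis of MidTouch by Cotter et al. (2016), accuracy now means squared distance to the constrained minimizer $w^*$.

**Theorem 2.** *Let $0<\rho\le1/4$ and $0<\lambda\sqrt\epsilon\le c\rho^3$. Put $\kappa=(\rho\lambda)^{-1/2}\epsilon^{-1/4}$ and assume (1). For every randomized algorithm obeying (2), there is a problem on a ball in $\mathbb R^d$, with a $1$-Lipschitz, $\lambda$-strongly convex objective and constraints as in Theorem 1, on which $\|\Pi_g(\hat w)-w^*\|^2\ge4\epsilon$ with probability at least $1/2$.*

*Proof.* In Appendix B.

### 3.4 Sweeps: The Maximum-Margin Problem

The preceding instances have nonsmooth objectives. When evaluations come in sweeps, the same exponent already appears in the problem

$$\min_{\|x\|\le1}F(x),\qquad F(x)=\max_i\langle a_i,x\rangle,\qquad\|a_i\|\le1.$$

Here a sweep is a matrix–vector product $Ax$, and a differentiation reads one row of $A$.

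**Theorem 3.** *Let $0<\epsilon\le c$, $m\ge\epsilon^{-5/2}$ and $d\ge C\epsilon^{-2}\ln m$. Suppose a randomized algorithm accesses $A$ only through at most $c/\sqrt\epsilon$ sweeps and $cm\epsilon^{5/2}$ row reads. Then for some $A$, its output satisfies $F(\hat x)>\min F+\epsilon$ with probability at least $1/2$.*

*Proof.* In Appendix C.

## 4 A Lighter Touch

The random sweeps that defeat the usual chain also lead to an optimal algorithm.

### 4.1 SketchTouch: Forecasting the Constraints

Put $g_0\equiv0$ and $\bar w_t=\frac1t\sum_{l\le t}w_l$. At iteration $t$ we differentiate one constraint, drawn from

$$p_t(i)\propto\exp\big(\theta\,t\,g_i(\bar w_t)\big),\qquad i\in\{0,\dots,m\}.$$

Taking gradients at the running average follows Cutkosky (2019). As in Asi et al. (2021), rejection sampling gives an exact draw from $p_t$, provided that every $t\,g_i(\bar w_t)$ can be predicted to within $1/\theta$.

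Our prediction has two parts. First, we tie $w_t$ to a slowly moving anchor $v_t$, as in elastic averaging SGD (Zhang et al., 2015). With $\tilde O(K)$ refreshes, a straight-line forecast of $t\bar w_t$ is then accurate to $TD/K^{3/2}$. Second, we estimate the effect of the forecast error on each constraint using $\tilde O(K)$ random directional derivatives. This gains another factor of $\sqrt K$, so $K\approx\epsilon^{-1/2}$ suffices.

The derivative sketches are updated recursively, in the style of Nguyen et al. (2017). The observation that rejection sampling makes the iterates independent of a sketch is due to Carmon et al. (2024), who sketch known gradients to save arithmetic.

**Algorithm 1 (SketchTouch).** Hyperparameters: $T$, $K\le T$, $\eta$, $\theta$. Let $\alpha=K/(3T)$. The variable $s$ records the time of the last refresh.

1. Choose $w_1=v_1\in\mathcal W$ and set $\hat a_i=0$ for all $i$.
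2. For $t=1,\dots,T$, perform steps 3–7.
3. If $t>1$, let $e_t=\sum_{l=s+1}^t(w_l-v_s)$.
4. If $t=1$, or $t-s>s/K$, or $\|e_t\|>TD/K^{3/2}$, *refresh*:
   - Let $k=K$ if $t=1$, and $k=1+\lfloor K\|\bar w_t-\bar w_s\|/D\rfloor$ otherwise. Draw fresh $z_1,\dots,z_k\sim N(0,I)$.
   - Add $\frac1k\sum_l\langle\nabla g_i(\bar w_t)-\nabla g_i(\bar w_s),z_l\rangle z_l$ to each $\hat a_i$, omitting the second gradient if $t=1$.
   - Set $s=t$, $e_t=0$, $\mu_i=g_i(\bar w_s)$ and $\nu_i=\langle\nabla g_i(\bar w_s),v_s-\bar w_s\rangle$.
5. Predict $\hat y_i=t\mu_i+(t-s)\nu_i+\langle\hat a_i,e_t\rangle$.
6. Draw $i$ with probability proportional to $e^{\theta\hat y_i}$, evaluate $y_i=t\,g_i(\bar w_t)$, and accept with probability $\min\{1,e^{\theta(y_i-\hat y_i)-1}\}$. Repeat until an index $i_t$ is accepted.
7. Let $\Delta_t$ be a stochastic subgradient of $f$ at $w_t$, plus $\gamma\nabla g_{i_t}(\bar w_t)$. Update
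$$w_{t+1}=\Pi_w\big(w_t-\eta\Delta_t-\alpha(w_t-v_t)\big),\qquad v_{t+1}=v_t+\alpha(w_t-v_t).$$
8. Output $\bar w_T$.

Step 4 needs only directional derivatives, which we compute by finite differences. It therefore consists entirely of sweeps.

**Theorem 4.** *Let $G=G_f+\gamma L_g$, $0<\epsilon\le GD$ and $0<\delta<1$. Define*

$$T=\Big\lceil\frac{64G^2D^2\ln(3/\delta)}{\epsilon^2}\Big\rceil,\qquad\eta=\frac D{G\sqrt T},\qquad\theta=\frac{2\gamma\ln(m+1)}{\epsilon T},$$

$$\Lambda=\ln\frac{6mT}\delta,\qquad K=\Big\lceil C\Lambda\sqrt{\gamma(L_gD+HD^2)/\epsilon}\Big\rceil.$$

*If $K\le T$, run SketchTouch. Otherwise, set $\alpha=0$ and compute each $p_t$ with a sweep. With probability at least $1-\delta$,*

$$h(\bar w_T)-\min_{\mathcal W}h\le\epsilon,$$

*and the algorithm uses at most $T$ objective queries, $T$ differentiations, $O(K\Lambda)$ sweeps and $O(T)$ further evaluations.*

*Proof.* In Appendix D.

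Lemma 1 converts this into $f(\Pi_g(\bar w_T))-f^*\le\epsilon$. On the problems of Theorem 1, with $\gamma=1/\rho$ and constant $\delta$, SketchTouch makes $O(\kappa^4)$ differentiations and $\tilde O(m\kappa+\kappa^4)$ evaluations. Once $m\ge C\kappa^5$, the bounds therefore match in $m$, $\rho$ and $\epsilon$, up to logarithmic factors.

Theorem 3 is tight as well. Take $f=0$, $\gamma=1$ and $g_i(x)=1+\langle a_i,x\rangle$, so that $h=1+F$, and replace each individual evaluation by a row read. This uses $\tilde O(\epsilon^{-1/2})$ sweeps and $O(\epsilon^{-2})$ reads, which is within the read budget when $m\ge C\epsilon^{-9/2}$.

### 4.2 Restarts: Strong Convexity

**Theorem 5.** *Suppose also that $f$ is $\lambda$-strongly convex and that Lemma 1 applies. With probability at least $1-\delta$, restarted SketchTouch finds $\hat w$ with $\|\Pi_g(\hat w)-w^*\|^2\le\epsilon$. It uses $\tilde O(G^2/(\lambda^2\epsilon))$ objective queries, differentiations and individual evaluations, together with*

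$$\tilde O\Big(1+\sqrt{\gamma H/\lambda}+\sqrt{\gamma L_g/\lambda}\;\epsilon^{-1/4}\Big)\text{ sweeps}.$$

*Proof.* In Appendix D.

This matches Theorem 2 for large $m$.

## 5 Theoretical Comparison

**Table 2: Convex objectives, showing only polynomial dependence on $m$ and $\epsilon$.** The results of Asi et al., Carmon et al. and Gladin et al. were stated for minimizing a maximum of functions.

| Upper bound | Constraints | Evaluations | Differentiations |
|---|---|---|---|
| LightTouch | Lipschitz | $m/\epsilon^{3/2}+1/\epsilon^2$ | $1/\epsilon^2$ |
| Asi et al. (2021) | Lipschitz | $m/\epsilon^{2/3}+1/\epsilon^2$ | $1/\epsilon^2$ |
| Carmon et al. (2024) | Smooth | $m/\epsilon^{1/3}+1/\epsilon^2$ | $m/\epsilon^{1/3}+1/\epsilon^2$ |
| **Theorem 4** | Smooth | $m/\epsilon^{1/2}+1/\epsilon^2$ | $1/\epsilon^2$ |

| Lower bound | Constraints | Requirement | Differentiations allowed |
|---|---|---|---|
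| Carmon et al. (2021) | Lipschitz | $m/\epsilon^{2/3}$ checks | Counted as checks |
| Carmon et al. (2021) | Smooth | $m/\epsilon^{1/3}$ checks | Counted as checks |
| Gladin et al. (2026) | Affine | $m$ evaluations | Unlimited |
| **Theorem 1** | Affine | $m/\epsilon^{1/2}$ evaluations | $cm\sqrt\epsilon$ |

When gradients are used sparingly, linear and smooth constraints thus have the same exponent, and it is smaller than the exponent for nonsmooth constraints.

For strongly convex objectives, the $m$-dependent part of the MidTouch bound is $m^{3/2}/\epsilon^{3/4}+m^2/\epsilon^{2/3}+m^3/\epsilon^{1/2}$, with accuracy guaranteed in expectation. For smooth constraints, Theorem 5 replaces this by $m/\epsilon^{1/4}$ with high probability.

For the maximum-margin problem, $\tilde\Theta(\epsilon^{-2/3})$ products with $A$ and $A^\top$ are necessary and sufficient for deterministic algorithms (Kornowski and Shamir, 2024; Karmarkar et al., 2026). Wu and Fang (2026) give randomized lower bounds with the same exponent. In that model a row costs as much as a product. Theorems 3 and 4 concern tall matrices, where a row is much cheaper, and show that the number of products then falls to $\tilde\Theta(\epsilon^{-1/2})$.

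## 6 Practical Considerations

Our results count oracle calls, and we claim no improvement in running time. Storing each $\hat a_i$ by its coefficients on the shared Gaussian directions takes $\tilde O(K)$ numbers per constraint. Step 5 then takes $\tilde O((m+d)K)$ arithmetic operations. The method is most relevant when constraints are expensive or remote.

The finite differences require accurate values, possibly at points just outside $\mathcal W$. Aggregating constraints by taking maxima, as Cotter et al. (2016) suggest, destroys smoothness, so SketchTouch should be applied to the original constraints. Finally, the lower bounds concern black-box constraints and do not rule out faster methods for a known structured family.

## 7 Conclusions

For linear and smooth constraints, the $m/\epsilon^{3/2}$ term of LightTouch can be reduced to $m/\sqrt\epsilon$. Up to logarithmic factors, it can be reduced no further unless the number of differentiations grows linearly with $m$.

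Three questions remain open. We have not determined the trade-off between $cm\sqrt\epsilon$ and $m$ differentiations, or the optimal dependence on a large $H$. For the maximum-margin problem, our lower bound counts sweeps, and individually chosen evaluations might do better.

## A Gaussian Measurements

Write $\mathcal N=N(0,I_n/n)$. We use three standard facts.

- **(G1)** An $n\times k$ matrix with independent $\mathcal N$ columns and $k\le n/16$ has all singular values in $[1/2,3/2]$, except with probability at most $2e^{-n/32}$ (Davidson and Szarek, 2001).
- **(G2)** $\Pr[\chi_q^2>t]\le2^{q/2}e^{-t/4}$, by Markov's inequality applied to $e^{\chi_q^2/4}$.
- **(G3)** For a standard Gaussian vector $z$ and a fixed matrix $M$, with probability at least $1-2e^{-t}$,
$$|z^\top Mz-\operatorname{tr}M|=O\big(\sqrt t\,\|M\|_F+t\|M\|_{\rm op}\big)$$
(Rudelson and Vershynin, 2013).

**Lemma 2.** *A deterministic procedure accesses independent vectors $y_i\sim\mathcal N$ for a bounded number of steps. At each step it adaptively chooses $i$, and either reads $y_i$ or measures $\langle x,y_i\rangle$ for a chosen $x$. When it stops, let $P_i$ project onto the span of the directions measured on $y_i$.*

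*(a) Given the answers, the unread vectors are independent, with laws $N(P_iy_i,(I-P_i)/n)$.*

*(b) If there are at most $q$ measurements, then $n\sum_{i\text{ unread}}\|P_iy_i\|^2$ is stochastically dominated by $\chi_q^2$.*

*Proof.* Discard measurements whose answers are already determined, and orthonormalize the remaining directions separately for each vector. By induction, each new answer is $N(0,1/n)$ conditionally on the past, and the unmeasured components remain independent centered Gaussians. This proves (a). The sum in (b) is at most the sum of the squared standardized answers, which we may pad to $q$ independent standard Gaussians. ∎

## B Analysis of the Faint-Key Instance

Let $K$ be a sufficiently large even integer, $m\ge2K$ and $n=d-1\ge CK^4(K^2+\ln(mQ))$. Set

$$\beta=\frac1{\sqrt K},\quad\sigma=\sqrt{1-\beta^2},\quad\zeta=\frac1{4\sqrt K},\quad\tau=\frac1{100K^2},\quad\epsilon_K=\frac1{400}\min\Big\{\frac1{\rho K^2},\frac1{K^{3/2}}\Big\}.$$

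Draw $a_1,\dots,a_m,z_1,\dots,z_K$ independently from $\mathcal N$. Independently, draw distinct indices $i_1,\dots,i_K$ uniformly. Define the keys $v_j$ and their complements $u_j$ by

$$v_j=\beta a_{i_j}+\sigma z_j,\qquad u_j=\sigma a_{i_j}-\beta z_j.$$

This transformation is orthogonal, and $a_{i_j}=\beta v_j+\sigma u_j$. Given the indices, all the $u_j$, all the $v_j$ and the remaining $a_i$ are independent with law $\mathcal N$.

Write $w=(x,s)\in\mathbb R^n\times\mathbb R$, let $\mathcal W$ be the unit ball, and put

$$\ell_1(x)=\beta\zeta-\beta\langle v_1,x\rangle,\qquad\ell_j(x)=-\langle\sigma u_{j-1}+\beta v_j,x\rangle\quad(2\le j\le K),$$

$$f(w)=\frac{|s|}2+\frac1{8\sqrt K}\sum_{j=1}^K\max\{0,\ell_j(x)-2\tau\},\qquad g_i(w)=\frac{\langle a_i,x\rangle-\tau}4-2\rho s.$$

The constraints are $\rho$-regular because $g(0,1)\le-2\rho$. Let $\mathcal S$ be the set of feasible points with $f\le\epsilon_K$, and let $\bar z=K^{-1/2}\sum_{j>K/2}z_j$.

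### B.1 The Near-Optimal Points

**Lemma 3.** *With probability at least $0.99$, all of the following hold:*

1. *$f$ is $3/4$-Lipschitz and each $g_i$ is $1$-Lipschitz.*
2. *$f^*=0$.*
3. *Every point $(x,s)$ with $\langle\bar z,x\rangle\le1/40$ is at distance at least $1/60$ from $\mathcal S$.*

*Proof.* By (G1), we may assume that all $\|a_i\|\le3/2$, and that the matrix with columns $u_1,v_1,\dots,u_K,v_K$ has singular values in $[1/2,3/2]$.

The $x$-part of a subgradient of $f$ is a combination of these columns whose coefficient vector has norm at most $1/8$. Hence $f$ is $(1/2+3/16)$-Lipschitz. Also $\|\nabla g_i\|\le3/8+1/2$.

Let $x^*$ be the least-norm solution of $\langle v_j,x\rangle=\zeta$ and $\langle u_j,x\rangle=-\beta\zeta/\sigma$ for all $j$. Then $\|x^*\|\le2\zeta\sqrt{2K}\le1$, and $\ell_j(x^*)=\langle a_{i_j},x^*\rangle=0$. Given the indices, the other normals are independent of $x^*$. They all satisfy $\langle a_i,x^*\rangle\le\tau$, except with probability at most $me^{-n\tau^2/2}$. Thus $(x^*,0)$ is feasible and $f^*=0$.

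For any $(x,s)\in\mathcal S$, we have $s\le2\epsilon_K$, so $\langle a_i,x\rangle\le\tau+16\rho\epsilon_K$ for all $i$. For each $J\le K$, telescoping gives

$$\beta\big(\zeta-\langle v_J,x\rangle\big)=\sum_{j\le J}\ell_j(x)+\sum_{j<J}\langle a_{i_j},x\rangle\le3K\tau+8\sqrt K\epsilon_K+16K\rho\epsilon_K\le\frac{0.09}K\le\frac{\beta\zeta}2.$$

Therefore $\langle v_J,x\rangle\ge\zeta/2$. With $\bar a=K^{-1/2}\sum_{j>K/2}a_{i_j}$, summing over $J>K/2$ yields $\langle\beta\bar a+\sigma\bar z,x\rangle\ge1/16$.

The singular value bound gives $\|\bar a\|,\|\bar z\|\le3/2$. For large $K$, it follows that $\langle\bar z,x\rangle\ge1/20$ on $\mathcal S$. The distance in item 3 is then at least $(1/20-1/40)/(3/2)=1/60$. ∎

### B.2 A Simulated Oracle

Put $c_0=10^{-4}$. Fix a deterministic algorithm that, whatever answers it receives, makes at most $c_0mK$ evaluations, $c_0m/K$ differentiations and $Q$ objective queries.

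We run it in *phases* $j=1,\dots,K/2$. Constraint checks are answered truthfully. During phase $j$, objective queries are answered using $f_j$, obtained from $f$ by deleting the terms with index greater than $j$. This function involves only $v_1,\dots,v_j$ and $u_1,\dots,u_{j-1}$. Phase $j$ ends with the first check of constraint $i_j$ made during that phase. If phase $K/2$ ends, the simulation *aborts*.

The run before phase $j$ depends only on the normals and on $(i_l,z_l)_{l<j}$. Conditionally on these variables, $i_j$ is uniform among at least $m/2$ remaining indices. If phase $j$ never begins, including when $j>K/2$, "before phase $j$" means the whole run.

**Lemma 4.** *The simulation aborts with probability at most $1/10$.*

*Proof.* Call a phase *short* if it ends within its first $m/100$ checks. We show that each phase begins and is short with probability at most $1/20$.

Condition on $(i_l,a_{i_l},z_l)_{l<j}$ and on the answers before phase $j$, and suppose that this phase begins. Lemma 2(a) applies to the remaining normals. Those not yet differentiated are independent, with laws $N(P_ia_i,(I-P_i)/n)$. For such an index $i$, the law of $v_j$ given $i_j=i$ is

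$$\nu_i=N\big(\beta P_ia_i,\ (I-\beta^2P_i)/n\big).$$

Writing $q_i=\operatorname{rank}P_i$, and using $\beta^2\le1/2$,

$$\mathrm{KL}(\nu_i\|\mathcal N)=\tfrac12\Big[\beta^2n\|P_ia_i\|^2-q_i\big(\beta^2+\ln(1-\beta^2)\big)\Big]\le\frac{\beta^2}2\big(n\|P_ia_i\|^2+q_i\big).$$

Sum over these indices, taking the sum to be zero if the phase never begins. By Lemma 2(b), the expectation of the sum is at most $\beta^2c_0mK=c_0m$. Pinsker's inequality and Cauchy–Schwarz give

$$\mathbb E\sum_i\mathrm{TV}(\nu_i,\mathcal N)\le m\sqrt{c_0/2}.\tag{3}$$

For a vector $v$, imagine running phase $j$ with $v$ in place of $v_j$ and never ending the phase. Let $S(v)$ be the set of indices in its first $\lfloor m/100\rfloor$ checks. The actual phase is short exactly when $i_j\in S(v_j)$.

Given the history, whether $i\in S(v)$ depends only on $v$ and the normals other than $a_i$. Indeed, this event is decided before any new answer about $a_i$ is received. Given also $i_j=i$, the key $v_j$ is independent of those other normals. Hence, for an independent $v'\sim\mathcal N$ and each undifferentiated candidate $i$,

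$$\Pr[i\in S(v_j)\mid i_j=i]\le\Pr[i\in S(v')]+\mathrm{TV}(\nu_i,\mathcal N).$$

The first terms sum to at most $m/100$. Bound the probability by $1$ for each differentiated candidate, average over $i_j$ and the history, and apply (3):

$$\Pr[\text{phase }j\text{ begins and is short}]\le\frac2m\Big(\frac m{100}+\frac{c_0m}K+m\sqrt{c_0/2}\Big)\le\frac1{20}.$$

By Markov's inequality, there are at least $K/4$ short phases with probability at most $1/10$. Otherwise, completing all $K/2$ phases takes more than $mK/400$ checks, which exceeds the budget. ∎

It remains to compare the simulation with the true oracle.

**Lemma 5.** *With probability at least $0.99$, every simulated answer is correct for $f$.*

*Proof.* Call a constraint *heavy* once it has been differentiated, or evaluated more than $K^2$ times. At most $2c_0m/K$ constraints become heavy. By conditional uniformity, $i_j$ becomes heavy before phase $j$ with probability at most $4c_0/K$. Except with probability $4c_0$, this happens for no $j\le K$.

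Fix $j\le K$ and $y\in\{u_j,v_j\}$. Call an objective query *relevant to $v_j$* if it precedes phase $j$, and *relevant to $u_j$* if it precedes phase $j+1$. Condition on the indices, on the normals outside $\{i_1,\dots,i_K\}$, and on all $u_l,v_l$ other than $y$.

Up to a relevant query, the simulation depends on $y$ only through checks of constraint $i_j$. All these checks precede phase $j$, since such a check during phase $j$ would end it. Each evaluation amounts to one linear measurement of $y$.

For $q\le Q$, let $x^{(q)}$ be the $x$-part of the $q$th objective query if that query is relevant to $y$ and $i_j$ is not yet heavy. Otherwise set $x^{(q)}=0$. This vector has norm at most $1$ and is determined by at most $K^2$ adaptive measurements of $y$. Append one measurement along $x^{(q)}$. Lemma 2(b) and (G2) give

$$\Pr\big[|\langle y,x^{(q)}\rangle|>\tau\big]\le2^{(K^2+1)/2}e^{-n\tau^2/4}.$$

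By our choice of $n$, the union of these $2KQ$ events has probability at most $0.005$.

Outside the exceptional events, consider a query in phase $j$ and any $k>j$. The query is relevant to both $u_{k-1}$ and $v_k$, so $\ell_k(x)\le(\sigma+\beta)\tau<2\tau$. Thus $f=f_j$ in a neighborhood of the query. ∎

### B.3 Proofs of Theorems 1 and 2

The simulation never uses $z_j$ for $j>K/2$, and $\Pi_g$ depends only on the normals. The projected output $(\tilde x,\tilde s)$ of the simulation is therefore independent of $\bar z$. In particular, $\langle\bar z,\tilde x\rangle>1/40$ has probability at most $0.01$.

Combining this with Lemmas 3–5, with probability at least $3/4$ the instance has the properties in Lemma 3 and the true run satisfies

$$\operatorname{dist}(\Pi_g(\hat w),\mathcal S)\ge1/60.\tag{4}$$

For a randomized algorithm, apply this to each setting of its random choices and average. Some fixed instance with the properties in Lemma 3 then satisfies (4) with probability at least $3/4$.

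*Proof of Theorem 1.* Let $K$ be the largest even integer at most $\kappa/60$. For small $c$, it is large and at least $\kappa/120$. Thus (1) and (2) imply the assumptions of this appendix. Since $\epsilon\le\rho^3$, we have $\kappa\le\epsilon^{-2/3}$. Using $60^{3/2}>400$, we obtain $\epsilon_K\ge\epsilon$. By (4), the feasible point $\Pi_g(\hat w)$ has objective value greater than $\epsilon$, whereas $f^*=0$. ∎

*Proof of Theorem 2.* Put $R=120\sqrt\epsilon$. Choose $K$ as in the preceding proof, with $\lambda R$ in place of $\epsilon$. Then $K=\Theta(\kappa)$ and $\lambda R\le\epsilon_K\le1/4$. On the ball of radius $R$, take the objective

$$Rf(w/R)+\tfrac\lambda2\|w\|^2$$

and constraints $Rg_i(w/R)\le0$. These have the required properties, and each query is simulated by one query to the original instance.

Comparison with $R(x^*,0)$ gives $Rf(w^*/R)\le\lambda R^2/2$, so $w^*/R\in\mathcal S$. By (4), the projected output is at distance at least $R/60=2\sqrt\epsilon$ from $w^*$. ∎

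## C Analysis of the Maximum-Margin Instance

We prove Theorem 3. Each link of the chain is now spread over many rows, whose noise cancels on averaging. Set

$$n=d,\qquad K=\Big\lfloor\frac1{10\sqrt\epsilon}\Big\rfloor,\qquad\beta=\frac1{4\sqrt K},\qquad B=2\cdot10^6K^4,\qquad p=\frac B{Km}.$$

For small $\epsilon$, $K$ is large and $Kp\le1/2$. Draw $v_0,\dots,v_K,\xi_1,\dots,\xi_m$ independently from $\mathcal N$. Give each row an independent *type* $t_i$, equal to each of $1,\dots,K$ with probability $p$, and to $0$ otherwise. Put

$$\theta_0=0,\qquad\theta_j=\beta(v_{j-1}-v_j),\qquad b_i=\xi_i+\theta_{t_i},\qquad a_i=b_i-\frac\beta Kv_0.$$

We will halve the rows at the end. The algorithm is told $v_0$, so it effectively queries the $b_i$.

### C.1 The Optimality Gap

With probability tending to $1$ as $K\to\infty$, the following hold by (G1) and Chernoff bounds:

- Every $\|a_i\|\le2$.
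- Every nonzero type has at least $B/(2K)$ rows.
- The least-norm solution $x^*$ of $\langle v_j,x\rangle=\beta$, $0\le j\le K$, has norm at most $2\beta\sqrt{K+1}\le1$.
- Every $\langle\xi_i,x^*\rangle\le0.01/K^2$. Here we use independence and $n\ge CK^4\ln m$.

Since $\langle\theta_j,x^*\rangle=0$,

$$\min F\le0.01/K^2-\beta^2/K\le-0.05/K^2.$$

Average the $\xi_i$ within each nonzero type, and then across these types, to obtain $\bar\xi$. Given type counts as above, $\mathbb E\|\bar\xi\|^2\le2/B$. Hence $\|\bar\xi\|\le0.01/K^2$ with probability at least $0.99$. Applying the same averaging to the rows gives, on the unit ball,

$$F(x)\ge\langle\bar\xi,x\rangle-\frac\beta K\langle v_K,x\rangle\ge-\frac{0.01}{K^2}-\frac\beta K|\langle v_K,x\rangle|.\tag{5}$$

### C.2 One Type per Sweep

Fix a deterministic algorithm. By padding and orthonormalizing, assume it sweeps along orthonormal vectors $x_1,\dots,x_{K-1}$. Choose a further orthonormal vector $x_K$ so that the output lies in $\operatorname{span}(x_1,\dots,x_K)$. Let $P_r$ project onto the first $r$ directions.

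*Round $r$* consists of the reads made after exactly $r$ sweeps, followed by the choice of $x_{r+1}$. A read in round $r$ is *early* if the row has type greater than $r$. Define

$$V_{jr}=n\|P_r\theta_j\|^2,\qquad Z_{ijr}=\exp\big(n\langle P_r\theta_j,b_i\rangle-V_{jr}/2\big).$$

We exclude three events.

**Event 1:** for some $1\le r\le j\le K$, the direction $x_r$ is chosen before any early read, and $n\|P_rv_j\|^2>4K$.

Condition on the types, the $\xi_i$ and all $v_l$ with $l\ne j$. Stop just before the first early read, or when $x_j$ is chosen. All rows read so far have type at most $j-1$, so they do not involve $v_j$. Each sweep is a single measurement of $v_j$. Including the last chosen direction gives at most $K$ measurements. Lemma 2(b), (G2) and a union bound give probability at most $K2^{K/2}e^{-K}$.

**Event 2:** some row $i$ of type $j\ge1$ is unread at the start of a round $r$ with $V_{jr}\le1$ and $Z_{ijr}>K$.

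Condition on the types and all $v_l$. While row $i$ is unread, Lemma 2(a) shows that $M_r=n\langle P_r\theta_j,\xi_i\rangle$ has conditionally centered Gaussian increments, with predictable variances $V_{jr}-V_{j,r-1}$. Thus $\exp(tM_r-t^2V_{jr}/2)$, stopped when the row is read, is a nonnegative martingale. Its maximal inequality shows that $M_r\ge t$ and $V_{jr}\le1$ ever hold together with probability at most $e^{-t^2/2}$.

Now $\ln Z_{ijr}=M_r+V_{jr}/2$, and the expected number of rows of nonzero type is $B$. Event 2 therefore has probability at most $Be^{-(\ln K-1/2)^2/2}$, which tends to zero.

**Event 3:** the first read of some row $i$, made in round $r$, finds a row of type $j\ge1$ with $Z_{ijr}\le K$.

Condition on all $v_l$, but not on the types. The likelihood of the answers factors over rows. For an unread row $i$, the likelihood ratio of type $j$ to type $0$ is $Z_{ijr}$. Its posterior probability of type $j$ is consequently at most $pZ_{ijr}/(1-Kp)\le2pZ_{ijr}$. Each read triggers Event 3 with probability at most $2pK^2=2BK/m$. Over all reads, the probability is at most $2cBK\epsilon^{5/2}\le40c$.

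Suppose none of these events occurs, and consider a first early read, of a type-$j$ row in round $r<j$. If $r=0$, then $V_{jr}=0$. Otherwise, excluding Event 1 for $v_{j-1}$ and $v_j$ gives $V_{jr}\le16\beta^2K=1$. Excluding Event 2 gives $Z_{ijr}\le K$, so the read triggers Event 3, a contradiction.

There is therefore no early read, and $|\langle v_K,\hat x\rangle|\le\|P_Kv_K\|\le2\sqrt{K/n}$. By (5), $F(\hat x)\ge-0.02/K^2$. After halving the rows, the instance is admissible and the error is at least $0.015/K^2>\epsilon$.

The total exceptional probability is below $1/4$. Averaging over the algorithm's random choices yields a fixed hard instance. ∎

## D Analysis of SketchTouch

Throughout this appendix, $D$ need only be an upper bound on the diameter. We first analyze the *ideal process*, in which $i_t$ is drawn exactly from $p_t$. Let $w^*$ minimize $h$, and put $r_t=w_t-v_t$.

### D.1 The Ideal Process

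**Lemma 6.** *For $0\le\alpha\le1/3$, with probability at least $1-\delta/3$,*

$$T\big(h(\bar w_T)-h(w^*)\big)+\frac\alpha{2\eta}\sum_{t=1}^T\|r_t\|^2\le\epsilon T.$$

*Proof.* Let $\Phi_t=\|w_t-w^*\|^2+\|v_t-w^*\|^2$. Since projection is nonexpansive and $\|\Delta_t\|\le G$,

$$\Phi_{t+1}\le\Phi_t-2\eta\langle\Delta_t,w_t-w^*\rangle-(2\alpha-3\alpha^2)\|r_t\|^2+2\eta^2G^2.$$

Summing, with $\Phi_1\le2D^2$ and $2\alpha-3\alpha^2\ge\alpha$, gives

$$\sum_t\langle\Delta_t,w_t-w^*\rangle+\frac\alpha{2\eta}\sum_t\|r_t\|^2\le2GD\sqrt T.\tag{6}$$

Write $y_{i,t}=t\,g_i(\bar w_t)$, $y_{i,0}=0$ and $S_t=\theta^{-1}\ln\sum_{i=0}^me^{\theta y_{i,t}}$. Two applications of convexity give

$$y_{i,t}-y_{i,t-1}\le g_i(\bar w_t)+\langle\nabla g_i(\bar w_t),w_t-\bar w_t\rangle\le g_i(w^*)+\langle\nabla g_i(\bar w_t),w_t-w^*\rangle.$$

Convexity of log-sum-exp gives $S_t-S_{t-1}\le\sum_ip_t(i)(y_{i,t}-y_{i,t-1})$. Also, $S_T\ge T\max\{0,g(\bar w_T)\}$ and $\gamma S_0=\epsilon T/2$. Sum over $t$, multiply by $\gamma$, and add the subgradient inequalities for $f$. Jensen's inequality yields

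$$T\big(h(\bar w_T)-h(w^*)\big)\le\frac{\epsilon T}2+\sum_t\langle\mathbb E_t\Delta_t,w_t-w^*\rangle,$$

where $\mathbb E_t$ conditions on the past.

Each $\langle\Delta_t,w_t-w^*\rangle$ lies in $[-GD,GD]$. By Azuma–Hoeffding, replacing $\mathbb E_t\Delta_t$ by $\Delta_t$ costs at most $GD\sqrt{2T\ln(3/\delta)}$, with probability at least $1-\delta/3$. Combine this with (6) and $4GD\sqrt{T\ln(3/\delta)}\le\epsilon T/2$. ∎

The second term of Lemma 6 limits how often the forecast can fail.

**Lemma 7.** *If $K\le T$, then on the event of Lemma 6 the refreshes use $O(K\Lambda)$ sweeps.*

*Proof.* Since $\epsilon\le GD$, we have $\epsilon\sqrt T\le9GD\sqrt{\ln(3/\delta)}$. Lemma 6 therefore implies

$$\sum_t\|r_t\|^2\le\frac{2\eta\epsilon T}\alpha\le\frac{54D^2T\sqrt{\ln(3/\delta)}}K.$$

A refresh with $t-s>s/K$ multiplies $s$ by more than $1+1/K$, so there are at most $2K\ln T$ of these.

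At any other refresh after the first, $\alpha(t-s)\le1$. Since $w_l-v_s=r_l+\alpha\sum_{l'=s}^{l-1}r_{l'}$,

$$\frac{TD}{K^{3/2}}<\|e_t\|\le\sum_{l=s+1}^t\|r_l\|+\sum_{l=s}^{t-1}\|r_l\|.$$

The right-hand sides total at most $2\sum_t\|r_t\|$. By Cauchy–Schwarz, there are at most $15K(\ln(3/\delta))^{1/4}$ such refreshes.

Finally, the path $(\bar w_t)$ has length at most $\sum_{t=2}^TD/t\le D\ln T$. The number of Gaussian directions thus exceeds the number of refreshes by at most $K+K\ln T$. Each direction and each refresh needs $O(1)$ sweeps. ∎

### D.2 Proofs of Theorems 4 and 5

*Proof of Theorem 4.* If $K>T$, the claim follows directly from Lemma 6. Assume $K\le T$.

Call iteration $t$ *accurate* if $|\hat y_i-y_{i,t}|\le1/\theta$ for all $i$. In an accurate iteration, each proposal is accepted with probability at least $e^{-2}$, and the accepted index has law $p_t$.

Consider a hybrid algorithm that samples directly from $p_t$ in every inaccurate iteration. Draw all Gaussian directions in advance. Conditionally on these directions and the past, $i_t$ always has law $p_t$. The hybrid's iterates therefore follow the ideal process and are independent of the directions. The refresh times, batch sizes and vectors $e_t$ are functions of the iterates. Condition on the iterates, and first suppose that directional derivatives are exact.

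After step 4,

$$t(\bar w_t-\bar w_s)=(t-s)(v_s-\bar w_s)+e_t,\qquad\|\bar w_t-\bar w_s\|\le\frac DK,\qquad\|e_t\|\le\frac{TD}{K^{3/2}}.$$

Smoothness gives

$$|\hat y_i-y_{i,t}|\le\frac{THD^2}{2K^2}+\big|\langle\hat a_i-\nabla g_i(\bar w_s),e_t\rangle\big|.\tag{7}$$

Let $b_j$ be the gradient difference sketched at the $j$th refresh, with $b_1=\nabla g_i(w_1)$, and let $k_j$ be its batch size. Over the refreshes so far, $\sum_jb_j=\nabla g_i(\bar w_s)$. Put $\bar L=L_g+HD$. The choice of batch sizes and the bound on path length give

$$\|b_j\|/k_j\le\bar L/K,\qquad\sum_j\|b_j\|\le\bar L(1+\ln T).$$

The inner product in (7) is a centered Gaussian quadratic form. Its matrix $M$ is block diagonal, with $k_j$ copies of $b_je_t^\top/k_j$ for each $j$. Consequently,

$$\|M\|_{\rm op}\le\frac{\bar L\|e_t\|}K,\qquad\|M\|_F^2\le\frac{\bar L^2\|e_t\|^2(1+\ln T)}K.$$

Apply (G3) at level $\Lambda$ and take a union bound over $i$ and $t$. With probability at least $1-\delta/3$, every error in (7) is $O(\Lambda\bar LDT/K^2)$. By the choice of $K$, this is at most $1/(2\theta)$.

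A finite difference along $z$ with step $\varsigma$ has error at most $\varsigma H\|z\|^2/2$. Choose each step so that this is at most $[8\theta T^2(1+D\|z\|)]^{-1}$. There are at most $T$ refreshes, and $\|e_t\|\le TD$, so these errors change each prediction by at most $1/(2\theta)$.

Thus, with probability at least $1-\delta/3$, every iteration is accurate and the hybrid agrees with SketchTouch. By a Chernoff bound, the hybrid makes $O(T+\ln(1/\delta))=O(T)$ proposals, except with probability $\delta/3$. Lemmas 6 and 7 complete the proof. ∎

*Proof of Theorem 5.* By Lemma 1, $w^*$ minimizes the $\lambda$-strongly convex function $h$. Choose $u_0\in\mathcal W$ and let $R_j=2^{-j}D$.

While $R_j>\sqrt\epsilon$, apply Theorem 4 on $\{w\in\mathcal W:\|w-u_j\|\le R_j\}$, with diameter bound $2R_j$ and accuracy $\lambda R_j^2/8$. Call the output $u_{j+1}$, and divide $\delta$ equally among the stages. The required inequality $\lambda R_j^2/8\le2GR_j$ holds because strong convexity implies $\lambda D\le2G_f$.

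If $\|u_j-w^*\|\le R_j$ and the stage succeeds, strong convexity gives $\|u_{j+1}-w^*\|\le R_j/2$. The final point is therefore within $\sqrt\epsilon$ of $w^*$, and projecting onto the feasible set cannot increase this distance.

Stage $j$ takes $\tilde O(G^2/(\lambda R_j)^2)$ iterations and

$$\tilde O\Big(1+\sqrt{\gamma H/\lambda}+\sqrt{\gamma L_g/(\lambda R_j)}\Big)$$

sweeps. Summing over the stages proves the theorem. ∎
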